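\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand\sep{\mathrm{sep}}
\newcommand\dis{\mathrm{dis}}
\newcommand\cfunc{\mathfrak{C}}
\newcommand\mgen{\underline{\mathcal M}^{gen}}
\newcommand\minj{\underline{\mathcal M}^{inj}}
\newcommand\msur{\underline{\mathcal M}^{sur}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Making clustering schemes functorial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Carlsson and M\'emoli proved that single linkage is the only normalized hierarchical clustering scheme that is functorial for all distance non-increasing maps, and that complete and average linkage are not functorial even for the injective ones. We determine how much of this concerns the clusters, and how much concerns the heights at which they are drawn.

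Every scale invariant way of choosing nested partitions is reproduced, wherever it is locally constant, by a scheme that is functorial for injective maps. In particular, away from ties, complete and average linkage become functorial after a change of heights alone.

We find the exact cost of this change. On spaces with at most $n$ points, the infimum of the distortion of the heights is $2^{n-2}$ for complete linkage and $2^{1-n}\binom{2n-2}{n-1}$ for average linkage. The lower bound holds on the real line, and for functors that keep only some of the clusters. Among those it is attained by an excisive functor.
\end{abstract}

\maketitle

\section{Introduction}

A hierarchical clustering scheme reports two things about a data set: a nested sequence of partitions, and the heights at which one partition gives way to the next. Many uses of the output, such as cutting it into $k$ clusters, depend only on the first.

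The theory of Carlsson and M\'emoli \cite{cm10,cm}, which follows work of Jardine and Sibson \cite{js} and of Kleinberg \cite{kleinberg}, places conditions on both at once. Call a map of finite metric spaces \emph{short} if it does not increase distances. A scheme is \emph{functorial} for a class of short maps if, for each $f:X\to Y$ in the class, it merges $f(x)$ and $f(x')$ at a height no greater than that at which it merges $x$ and $x'$. Three normalizations are added:
\begin{itemize}
\item[(I)] the output for $X$ consists of partitions of the set $X$ itself;
\item[(II)] the two points of a two point space merge at their distance;
\item[(III)] nothing merges below the smallest distance between distinct points of $X$.
\end{itemize}

\begin{theorem}[{\cite[Theorem 7.1]{cm}}]\label{thm:cm}
Single linkage is the only hierarchical scheme that satisfies (I)--(III) and is functorial for all short maps.
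\end{theorem}

To make room for schemes that respond to density, Carlsson and M\'emoli propose to require functoriality only for \emph{injective} short maps. They construct several such schemes, and show by a three point example that complete and average linkage remain excluded \cite[\S7.2]{cm}. One would like to strengthen both results. Does a weaker form of Theorem \ref{thm:cm} restrict the partitions that a scheme can produce when only injective maps are used? Can the three point example be improved so as to exclude the partitions of complete and average linkage, whatever heights are given to them? We show that the answer to the first question is essentially no, and that the answer to the second is no. What can be improved is the size of the obstruction, which grows from a constant factor to an exponential one that we compute exactly.

The functorial theory has since been extended to networks \cite{cmrs}, overlapping clusters \cite{cgs} and graphs \cite{agdur}. The stability of complete and average linkage is studied in \cite{cm10,mp}, and their approximation ratios in \cite{agrsw,dl}. Closer to our point of view, Dreveton, Grossglauser, Kuroda and Thiran disregard heights and prune linkage trees down to their strictly separated clusters \cite{dgkt}. The same authors show that hierarchical forms of Kleinberg's axioms are compatible \cite{kdgt}. We know of no earlier description of the partitions that injective functoriality allows, and of no earlier estimate of the cost of keeping the clusters of a linkage method.

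\subsection{Overview of our methods and results}
We call the set of partitions in a dendrogram its \textbf{shape}. Our first result, Theorem \ref{thm:shape}, classifies the shapes of the schemes that commute with rescaling and are functorial for injective maps. Apart from invariance under isometries and rescaling, the only restriction is that each partition survive small perturbations of the metric. For methods that merge two blocks at a time, conditions (I)--(III) add one requirement on inputs without ties: the closest pair is merged first. For surjective maps they add nothing. Every short map is a surjective one followed by an injective one, so the two classes together force single linkage, although either of them alone allows almost any shape.

It follows that complete and average linkage can be made functorial by relabelling heights. Our main result, Theorem \ref{thm:main}, says that the optimal \textbf{distortion} of such a relabelling, on spaces with at most $n$ points, is
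$$2^{n-2}\ \text{ for complete linkage},\qquad
\frac1{2^{n-1}}\binom{2n-2}{n-1}\sim\frac{2^{n-1}}{\sqrt{\pi n}}\ \text{ for average linkage}.$$
This is the cost of keeping the clusters. If they may be changed, average linkage is within a factor $O(n^2)$ of a functor (Proposition \ref{prop:heights}). In particular no single map can witness the lower bound. The proof alternately adds a point and shrinks a gap, and each round forces the functor to bridge a gap nearly twice as long as the previous one. The upper bound rests on a sharp inequality between the mean distance across a cut and the edge lengths of a spanning tree. The same argument shows that no nontrivial finitely representable functor outputs only clusters of one of these methods, and that the cost is $2^{n-o(n)}$ for every power mean linkage other than single linkage.

Three ingredients are familiar. We make a Lipschitz function monotone by adding a steep linear one, as in the Jordan decomposition. We use that monotone homogeneous maps are continuous, cf.\ \cite{ct}. We also use that linkage methods recover well separated sets, cf.\ \cite{bbv,dgkt}; Heitzig \cite{heitzig} prescribes cluster trees by means of exponentially spread subsets of the line.

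\subsection{Organization of the paper}
Section \ref{sec:prelim} fixes notation. Shapes are classified in Section \ref{sec:shapes}. Section \ref{sec:linkage} proves the exact bounds and their complements, and Section \ref{sec:discussion} concludes.

\section{Preliminaries}\label{sec:prelim}

Metric spaces are finite, and distinct points are at positive distance. We write $\sep(X)$ for the least such distance, and $\Delta_k(\delta)$ for $k$ points at mutual distance $\delta$. The categories $\mgen$, $\minj$ and $\msur$ have metric spaces as objects. Their morphisms are respectively all short maps, the injective ones and the surjective ones.

A \textbf{standard clustering functor} $\cfunc$ assigns to each $X$ a partition $\cfunc(X)$, so that every morphism sends blocks into blocks. It is \textbf{excisive} if it leaves in one piece each block of each $\cfunc(X)$, regarded as a metric space. Given a family $\Omega$ of spaces, let $\cfunc^\Omega(X)$ be the finest partition in which the image of every morphism from a member of $\Omega$ lies in a block. On $\minj$, the excisive functors are exactly the functors $\cfunc^\Omega$ \cite[Theorem 6.2]{cm}. Those for which $\Omega$ can be chosen finite are called \textbf{finitely representable}.

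We identify a dendrogram on $X$ with its ultrametric $u_X$ of merge heights \cite{cm10}. Its \emph{level} at $t\ge0$ is the partition defined by the relation $u_X(x,x')\le t$. Its \textbf{shape} is the set of its levels, and its \textbf{clusters} are their blocks. We regard ultrametrics as functions on pairs of distinct points. A positive non-decreasing function of an ultrametric is an ultrametric. The shape of $u_X$ is contained in that of $u'_X$ exactly when $u_X$ is a non-decreasing function of $u'_X$, and the shapes agree exactly when this function is strictly increasing.

\begin{definition}
A \textbf{hierarchical functor} on one of our categories assigns to each $X$ an ultrametric $u_X$ on $X$, so that $u_Y(f(x),f(x'))\le u_X(x,x')$ for every morphism $f:X\to Y$. It is \textbf{homogeneous} if $u_{\lambda X}=\lambda u_X$ for all $\lambda>0$. It is \textbf{normalized} if it satisfies (II) and (III).
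\end{definition}

Condition (I) is part of this definition. Each level of a hierarchical functor is a standard clustering functor. Single linkage is the largest ultrametric $s_X$ with $s_X\le d_X$.

For $|X|=n$, let $m_1(X)\le\dots\le m_{n-1}(X)$ be the edge lengths of a minimum spanning tree. We use the following standard facts, cf.\ \cite{gr}. The level of $s_X$ at $r$ consists of the components of the forest of tree edges of length at most $r$. Consequently $m_j(X)\le r$ if and only if some forest on $X$ has $j$ edges, all of length at most $r$. Injective maps carry forests to forests, so
\begin{equation}\label{eq:mst}
m_j(Y)\le m_j(X)\quad\text{for $j<|X|$, whenever there is a morphism $X\to Y$ in $\minj$.}
\end{equation}
The numbers $m_1(X)=\sep(X)$ and $m_2(X)$ are the two smallest distances, counted with multiplicity.

Let $\ell(A,B)$ be either the maximum (\emph{complete linkage}) or the mean (\emph{average linkage}) of $d_X$ over $A\times B$. A \textbf{run} starts from the singletons and repeatedly merges two blocks that minimize $\ell$. That minimum is the \emph{height} of the merge. Since $\ell(A\cup B,C)\ge\min\{\ell(A,C),\ell(B,C)\}$, heights never decrease along a run.

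We call $X$ \textbf{generic} if the minimizing pair is unique at every step. This is an open condition, and it holds outside finitely many hyperplanes in the space of metrics on a given set. For generic $X$ the heights increase strictly and define an ultrametric $v_X$, whose clusters we call \textbf{$\ell$-clusters}. Since $\ell(A,B)$ is at least the smallest distance between $A$ and $B$, we have $s_X\le v_X$.

\section{Shapes of clustering functors}\label{sec:shapes}

\begin{definition}
A \textbf{rule} $\Gamma$ assigns to each metric space $X$ a set $\Gamma(X)$ of partitions of $X$, totally ordered by refinement and containing the discrete and the one block partitions. We require $\Gamma$ to be invariant under isometries and under rescaling of the metric. A partition $P\in\Gamma(X,d)$ is \textbf{stable} if $P\in\Gamma(X,d')$ for all metrics $d'$ on $X$ sufficiently close to $d$. The stable partitions form a rule $\Gamma^\circ$.
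\end{definition}

\begin{example}\label{ex:linkage}
Let $\Gamma_\ell(X)$ consist of the partitions that occur in every run on $X$. Near a generic metric the run does not change. Hence, for generic $X$, the set $\Gamma_\ell^\circ(X)$ is the shape of $v_X$.
\end{example}

\begin{example}
Fix $k$. Let $\Gamma(X)$ consist of the two extreme partitions, together with the partition into $k$ blocks that minimizes the $k$-means cost $\sum_B|B|^{-1}\sum_{x,x'\in B}d_X(x,x')^2$ when there is exactly one minimizer. Then $\Gamma^\circ=\Gamma$.
\end{example}

\subsection{The case of $\minj$}

\begin{theorem}[\textbf{Classification of shapes}]\label{thm:shape}
For every rule $\Gamma$ there is a homogeneous hierarchical functor $w$ on $\minj$ such that $w_X$ has shape $\Gamma^\circ(X)$ and $w_X\le\sep(X)$, for all $X$. A rule $\Gamma$ is the shape of a homogeneous hierarchical functor on $\minj$ if and only if $\Gamma^\circ=\Gamma$.
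\end{theorem}

\begin{proof}
Let $|X|=n\ge2$. For a metric $d$ on $X$, let $\xi(d)$ be the vector of the numbers $1/d(x,x')$, indexed by unordered pairs, and put $H(d)=\|\xi(d)\|_1$. For each partition $P$ of $X$ put
$$r_P(d)=\min\Big\{H(d),\ \inf\big\{\|\xi(d)-\xi(d')\|_1:\ P\notin\Gamma(X,d')\big\}\Big\},$$
where $d'$ ranges over metrics on $X$ and $\inf\emptyset=\infty$. This is a $1$-Lipschitz function of $\xi(d)$, and it is positive exactly when $P\in\Gamma^\circ(X,d)$. For $x\ne x'$ define
\begin{equation}\label{eq:w}
\frac1{w_X(x,x')}=2^{n-2}\Big(H(d)+\frac1n\sum_P r_P(d)\Big),
\end{equation}
where $P$ ranges over the partitions other than $\{X\}$ that have $x$ and $x'$ in one block. A chain of partitions of $X$ has at most $n$ members, so fewer than $n$ terms are nonzero. Thus
\begin{equation}\label{eq:sandwich}
2^{n-2}H(d)\le 1/w_X\le2^{n-1}H(d).
\end{equation}
In particular $w_X\le\sep(X)$. The construction is homogeneous and invariant under isometries.

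List $\Gamma^\circ(X)$ as $P_0,\dots,P_k$, from finest to coarsest. If $P_i$ is the first to join $x$ and $x'$, the sum in \eqref{eq:w} equals $r_{P_i}+\dots+r_{P_{k-1}}$. So $w_X(x,x')$ is a strictly increasing function of $i$. Hence $w_X$ is an ultrametric with shape $\Gamma^\circ(X)$.

Let $f:X\to Y$ be injective and short. If $|Y|>n$, then $H(d_Y)\ge H(d_X)$, and \eqref{eq:sandwich} shows that every value of $w_Y$ is at most every value of $w_X$. If $|Y|=n$, we may assume that $f$ is the identity from $(X,d)$ to $(X,d')$, with $d'\le d$. Then $\xi(d')\ge\xi(d)$, so
$$\eta:=\|\xi(d')-\xi(d)\|_1=H(d')-H(d).$$
On passing from $d$ to $d'$, fewer than $n$ terms of the sum in \eqref{eq:w} can decrease, each by at most $\eta$, while $H$ increases by $\eta$. Hence $1/w$ does not decrease, and $w$ is a functor.

It remains to see that all levels of a homogeneous functor $u$ are stable. If $\lambda^{-1}d\le d'\le\lambda d$, then functoriality and homogeneity give $\lambda^{-1}u_{(X,d)}\le u_{(X,d')}\le\lambda u_{(X,d)}$. Thus $u$ is continuous in $d$. A partition is a level exactly when every value of $u$ within a block is less than every value between blocks, and this is an open condition.
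\end{proof}

\subsection{Normalized functors on $\minj$}
The functor $w$ violates (III), and some restriction is needed to repair this. Indeed, (II) and functoriality give $u_X\le d_X$, so a normalized functor merges a closest pair at the first height that (III) permits. We say that a rule \textbf{starts with the closest pair} if, whenever $X$ has a unique closest pair, $\Gamma(X)$ contains the partition whose only non-singleton block is that pair. The rule $\Gamma_\ell$ is an example.

\begin{theorem}\label{thm:normal}
Suppose that $\Gamma$ starts with the closest pair. Then there is a normalized homogeneous hierarchical functor $\widehat w$ on $\minj$ such that $\widehat w_X$ has shape $\Gamma^\circ(X)$ if $X$ has a unique closest pair, and is constant otherwise.
\end{theorem}

\begin{proof}
For $0<a,a'\le c$ put $F(a,a',c)=a+a'-aa'/c$. On this region $F$ is non-decreasing in each variable. Also $a\le F\le c$, because $F-a=a'(1-a/c)$ and $c-F=(c-a)(c-a')/c$.

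Take $w$ from Theorem \ref{thm:shape}, so that $w_X\le m_1(X)\le m_2(X)$. Put $\widehat w_X=d_X$ if $|X|\le2$, and otherwise
$$\widehat w_X(x,x')=\min\big\{d_X(x,x'),\ F\big(m_1(X),w_X(x,x'),m_2(X)\big)\big\}.$$
This is homogeneous and satisfies (II) and (III). By \eqref{eq:mst}, no argument of $F$ increases along a morphism. Lowering the first two arguments and then the third keeps us in the region, so $\widehat w$ does not increase either. For morphisms out of a two point space, use $\widehat w_Y\le d_Y$.

If $m_1=m_2$, then $\widehat w_X$ is the constant $m_1$. Suppose $m_1<m_2$. On the closest pair $\widehat w_X=m_1$. On every other pair $d_X\ge m_2\ge F$, so
$$\widehat w_X=m_1+(1-m_1/m_2)\,w_X.$$
Having a given unique closest pair is an open condition. So the partition that joins only this pair is stable, and the pair is the unique minimizer of $w_X$. Therefore $\widehat w_X$ is a strictly increasing function of $w_X$, and is an ultrametric with the same shape.
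\end{proof}

\subsection{The case of $\msur$}

\begin{theorem}\label{thm:sur}
For every rule $\Gamma$ there is a normalized homogeneous hierarchical functor on $\msur$ with shape $\Gamma^\circ$.
\end{theorem}

\begin{proof}
Define $H$ and $r_P$ as before, but let $\xi(d)$ be the vector of the distances themselves. Put
$$u_X(x,x')=2^{n-2}\Big(H(d)+\frac1n\sum_Pr_P(d)\Big),$$
where $P$ now ranges over the non-discrete partitions that separate $x$ from $x'$. As before, $u$ is homogeneous, has shape $\Gamma^\circ$, and lies between $2^{n-2}H$ and $2^{n-1}H$. It is normalized, since the sum is empty for $n=2$ and $H\ge\sep(X)$.

If $d'\le d$, then on passing to $d'$ the term $H$ decreases by $\eta=\|\xi(d)-\xi(d')\|_1$, while fewer than $n$ terms of the sum increase, each by at most $\eta$. This handles bijections. If $f:X\to Y$ is short and surjective with $|Y|<n$, then choosing a preimage of each point shows that $H(d_Y)\le H(d_X)$. Hence $u_Y\le2^{n-2}H(d_X)\le u_X$.
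\end{proof}

\section{Complete and average linkage}\label{sec:linkage}

In this section all functors are on $\minj$. By Theorem \ref{thm:normal} and Example \ref{ex:linkage}, some normalized functor has the shape of $v_X$ on every generic $X$. We now ask how close its heights can be to those of $v_X$.

\begin{definition}
For $n\ge2$, the \textbf{distortion} of a hierarchical functor $u$ relative to $\ell$ is
$$\dis_n(u)=\sup\frac{u_X(x,x')}{v_X(x,x')}\cdot\sup\frac{v_X(x,x')}{u_X(x,x')},$$
where each supremum is over generic $X$ with at most $n$ points and distinct $x,x'\in X$.
\end{definition}

Let $L(g_1,\dots,g_k)$ be the subset $p_0<\dots<p_k$ of $\R$ with $p_0=0$ and gaps $p_j-p_{j-1}=g_j$. Put
$$h(g_1,\dots,g_k)=\ell\big(\{p_0,\dots,p_{k-1}\},\{p_k\}\big).$$
This equals $\sum_jg_j$ for complete linkage and $\frac1k\sum_j jg_j$ for average linkage. Define
\begin{equation}\label{eq:b}
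b_1=1,\qquad b_{k+1}=h(b_1,\dots,b_k).
\end{equation}
Then $1=b_1=b_2<b_3<\cdots$. For complete linkage, $b_n=2^{n-2}$ when $n\ge2$. For average linkage, \eqref{eq:b} gives $kb_{k+1}=(k-1)b_k+kb_k$, and hence
$$b_n=\prod_{k=1}^{n-1}\frac{2k-1}{k}=\frac1{2^{n-1}}\binom{2n-2}{n-1}.$$

\begin{theorem}[\textbf{The cost of functoriality}]\label{thm:main}
Let $\ell$ be complete or average linkage.
\begin{enumerate}
\item Let $u$ be a hierarchical functor all of whose clusters on generic subsets of $\R$ are $\ell$-clusters. Then $\dis_n(u)\ge b_n$ for all $n\ge2$.
\item There is a normalized homogeneous hierarchical functor $u$, excisive at every level, all of whose clusters on generic spaces are $\ell$-clusters, with $\dis_n(u)=b_n$ for all $n\ge2$.
\item For every $\varepsilon>0$ there is a normalized homogeneous hierarchical functor $u$ that has exactly the shape of $v_X$ on every generic $X$, with $\dis_n(u)\le(1+\varepsilon)b_n$ for all $n\ge2$.
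\end{enumerate}
\end{theorem}

Part (1) assumes neither normalization nor homogeneity. It also allows $u$ to omit clusters, and to form disjoint clusters in any order.

\subsection{A lower bound}

\begin{lemma}\label{lem:line}
Let $0<\lambda_1<\dots<\lambda_k$, and put $g_j=\lambda_jb_j$ for $j\le k$.
\begin{enumerate}
\item[(a)] The space $L(g_1,\dots,g_k)$ is generic, and its last merge has height at least $\lambda_1b_{k+1}$.
\item[(b)] Let $0<g_{k+1}<\lambda_1b_{k+1}$, and if $k\ge2$ assume that $g_{k+1}>g_k$. Then $L(g_1,\dots,g_{k+1})$ is generic, and its only $\ell$-cluster containing both $p_{k-1}$ and $p_k$ is the whole space.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $h_j=h(g_1,\dots,g_j)$. By \eqref{eq:b} we have $\lambda_1b_{j+1}\le h_j\le\lambda_jb_{j+1}$, so $h_j<g_{j+1}$ for $j<k$. Also $g_1<\dots<g_k$.

Suppose that the current blocks are $I=\{p_0,\dots,p_{j-1}\}$ and the remaining singletons. Then $\ell(I,\{p_j\})=h_j$, and $\ell(I,\{p_i\})>h_j$ for $i>j$. If $j<k$, any two of the remaining singletons are at distance at least $g_{j+1}>h_j$. So the next merge is unique, and it adds $p_j$ to $I$. This proves (a).

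In (b) the same argument applies for $j<k$, and leads to the three blocks $\{p_0,\dots,p_{k-1}\}$, $\{p_k\}$ and $\{p_{k+1}\}$. Since $g_{k+1}<h_k$, the next merge joins $p_k$ and $p_{k+1}$. Only the last merge joins $p_{k-1}$ and $p_k$.
\end{proof}

We say that a standard clustering functor \textbf{prunes} $\ell$ if its blocks on generic subsets of $\R$ are $\ell$-clusters. For such a functor $\cfunc$ and a fixed $t>0$, consider the statement
\begin{equation}\tag{$*_k$}
\text{$\cfunc$ leaves $L(g_1,\dots,g_k)$ in one piece whenever $g_j<tb_j$ for all $j$.}
\end{equation}

\begin{lemma}\label{lem:step}
If $\cfunc$ prunes $\ell$, then $(*_k)$ implies $(*_{k+1})$ for every $k\ge1$.
\end{lemma}

\begin{proof}
Let $g_j<tb_j$ for $j\le k+1$. Choose $\mu<t$ so close to $t$ that $g_j\le\mu b_j$ for all $j$ and, if $k\ge2$, also $\mu b_{k+1}>tb_k$. Choose $\mu<\lambda_1<\dots<\lambda_k<t$, and let
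$$Z=L(\lambda_1b_1,\dots,\lambda_kb_k,\ \mu b_{k+1}).$$
By $(*_k)$, the subspace $\{p_0,\dots,p_k\}$ is left in one piece. Its inclusion in $Z$ is a morphism, so $p_{k-1}$ and $p_k$ lie in one block of $\cfunc(Z)$. By Lemma \ref{lem:line}(b), that block is all of $Z$. The increasing bijection $Z\to L(g_1,\dots,g_{k+1})$ is short, so its target is left in one piece as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
Let $t$ be the height at which $u$ merges $\Delta_2(1)$. The first supremum in $\dis_n(u)$ is at least $t$. The level of $u$ at $t$ prunes $\ell$ and satisfies $(*_1)$, so it satisfies $(*_{n-1})$. Take $0<\lambda_1<\dots<\lambda_{n-1}<1$.

Here $(*_k)$ is used with scale parameter $1$, since it is $\Delta_2(1)$ that is joined. It gives $u\le t$ on all of $L(\lambda_1b_1,\dots,\lambda_{n-1}b_{n-1})$. By Lemma \ref{lem:line}(a), this space is generic and contains a pair with $v\ge\lambda_1b_n$. So the second supremum is at least $\lambda_1b_n/t$. Let $\lambda_1\to1$.
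\end{proof}

The induction can start at any $k$. It therefore also applies to density sensitive functors, which need not join any two point space.

\begin{corollary}\label{cor:finite}
Suppose that $\cfunc$ prunes $\ell$ and joins two distinct points of some space. Then there is $c>0$ such that $\cfunc$ leaves $L(cb_1,\dots,cb_k)$ in one piece for all large $k$. In particular, $\cfunc$ is not finitely representable.
\end{corollary}

\begin{proof}
Suppose that two points of $X$ are joined, and put $n=|X|$ and $\delta=\sep(X)$. Every bijection $X\to\Delta_n(\delta)$ is short, so $\Delta_n(\delta)$ is left in one piece. Hence so is every $n$ point space of diameter at most $\delta$. Thus $(*_{n-1})$ holds with $t=\delta/(b_1+\dots+b_{n-1})$, and Lemma \ref{lem:step} gives the first claim with $c=t/2$. If $\Omega$ is finite, then $\cfunc^\Omega$ never bridges a gap in $\R$ longer than the largest diameter of a member of $\Omega$, whereas $cb_k\to\infty$.
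\end{proof}

\subsection{An inequality for spanning trees}
The upper bounds come from showing that the subsets of the line used above are extremal among all metric spaces.

\begin{lemma}\label{lem:tree}
Suppose that the metric space $S$ has a spanning tree with edge lengths $g_1\le\dots\le g_k$. For every partition of $S$ into two nonempty sets $A$ and $B$,
$$\ell(A,B)\le h(g_1,\dots,g_k).$$
\end{lemma}

\begin{proof}
For complete linkage this is the triangle inequality, so consider average linkage. Choose $a\in A$ and $b\in B$ uniformly and independently. Let $N_r$ count how many of the last $r$ edges in the list lie on the tree path from $a$ to $b$. With $g_0=0$ we have
$$d_S(a,b)\le\sum_{r=1}^k(g_{k-r+1}-g_{k-r})\,N_r,\qquad
h(g_1,\dots,g_k)=\sum_{r=1}^k(g_{k-r+1}-g_{k-r})\Big(r-\frac{r(r-1)}{2k}\Big).$$
It is therefore enough to show that
\begin{equation}\label{eq:goal}
\mathbb E[r-N_r]\ge\frac{r(r-1)}{2k}\qquad(1\le r\le k).
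\end{equation}

Contract the other $k-r$ edges. This gives a tree with $r+1$ nodes, and $r-N_r$ is the number of nodes that lie off the path from $a$ to $b$. Mark one point of $S$ in each node. Say that $\alpha$ marked points lie in $A$ and $\beta$ lie in $B$, so that $\alpha+\beta=r+1$.

Fix $b$, and let $a_1,a_2$ be distinct marked points of $A$. If the node of $a_1$ lies on the path from $a_2$ to $b$, it is strictly nearer to the node of $b$ than the node of $a_2$ is. So at least one of the two lies off the path that starts at the other. Averaging over $a$, the expected number of nodes off the path whose mark is in $A$ is at least $\binom\alpha2/|A|$. The same holds with $A$ and $B$ exchanged. Thus \eqref{eq:goal} follows from
\begin{equation}\label{eq:arith}
\frac{\alpha(\alpha-1)}{|A|}+\frac{\beta(\beta-1)}{|B|}\ge\frac{r(r-1)}{k}.
\end{equation}

If $\alpha=0$, then $\beta=r+1$ and $|B|\le k$, so \eqref{eq:arith} holds. The case $\beta=0$ is symmetric. Otherwise put $x=\alpha-1$, $y=|A|-\alpha$, $x'=\beta-1$ and $y'=|B|-\beta$. Let $\varphi(x,y)=xy/(x+y+1)$. Since $|A|+|B|=k+1$, the three fractions in \eqref{eq:arith} are
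$$x-\varphi(x,y),\qquad x'-\varphi(x',y'),\qquad x+x'-\varphi(x+x',y+y').$$
So we need $\varphi$ to be superadditive on the non-negative quadrant. The function $xy/(x+y)$, extended by $0$ at the origin, is concave and homogeneous, hence superadditive. Multiplying it by the non-decreasing function $(x+y)/(x+y+1)$ preserves superadditivity and gives $\varphi$.
\end{proof}

\begin{lemma}\label{lem:isolate}
Let $S\subseteq X$ have $i+1$ points, and let $k\ge i$ and $t>0$. Suppose that $S$ has a spanning tree whose sorted edge lengths are at most $tb_{k-i+1},\dots,tb_k$ respectively, and that all distances from $S$ to $X\setminus S$ exceed $tb_{k+1}$. Then, in every run on $X$, the set $S$ is a block of the partition produced by the merges of height at most $tb_{k+1}$.
\end{lemma}

\begin{proof}
If $i\ge1$, Lemma \ref{lem:tree} shows that the last merge of any run on $S$ has height at most
$$t\,h(b_{k-i+1},\dots,b_k)\le t\,h(b_1,\dots,b_k)=tb_{k+1}.$$
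The inequality holds because the additional points of $L(b_1,\dots,b_k)$ are those farthest from $p_k$. Hence every merge of every run on $S$ has height at most $tb_{k+1}$.

Now take a run on $X$. No merge of height at most $tb_{k+1}$ joins a part of $S$ to a part of its complement. Those that take place inside $S$ form the beginning of a run on $S$. As long as that run is incomplete, two blocks in $S$ have linkage at most $tb_{k+1}$, so the next merge in $X$ also has height at most $tb_{k+1}$.
\end{proof}

\subsection{An optimal excisive functor}
For $t>0$, let $\Omega_t$ consist of the path metrics of all trees with $k\ge0$ edges whose lengths, in some order, are $tb_1,\dots,tb_k$.

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Call a nonempty set $S\subseteq X$ \emph{$t$-tight} if $m_j(S)\le tb_j$ for all $j<|S|$. By the description of $m_j$ in Section \ref{sec:prelim}, these sets are exactly the images of morphisms from members of $\Omega_t$.

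The union of two intersecting $t$-tight sets $S$ and $S'$ is $t$-tight. To see this, assume $|S|\ge|S'|$. For $j<|S|$, \eqref{eq:mst} gives $m_j(S\cup S')\le m_j(S)\le tb_j$. For $j\ge|S|$, note that $S\cup S'$ is connected by edges of length at most $tb_{|S|}\le tb_j$. Thus the blocks of $\cfunc^{\Omega_t}(X)$ are the maximal $t$-tight sets. The same argument shows that a $t$-tight set $S$ remains $t$-tight when we add a point within distance $tb_{|S|}$ of it. So a block $S$ is at distance greater than $tb_{|S|}$ from its complement. For generic $X$, Lemma \ref{lem:isolate} with $k=i=|S|-1$ now shows that $S$ is an $\ell$-cluster, on which $v_X\le tb_{|S|}$.

The excisive functors $\cfunc^{\Omega_t}$ are the positive levels of the hierarchical functor
$$u_X(x,x')=\min_{S\ni x,x'}\ \max_{j<|S|}\ \frac{m_j(S)}{b_j}.$$
It is homogeneous and satisfies $\sep(X)\le u_X\le d_X$. So it is normalized, and $u_X\le s_X$. For generic $X$ with at most $n$ points we obtain $u_X\le v_X\le b_nu_X$. Hence $\dis_n(u)\le b_n$, and equality follows from part (1).
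\end{proof}

\subsection{Keeping every partition}
The functor just constructed omits some $\ell$-clusters, and may form the others in a different order. We first correct the order, and then use Theorem \ref{thm:normal} to restore the missing partitions.

\begin{proof}[Proof of Theorem \ref{thm:main}(3)]
Define
$$q_X(x,x')=\max\Big\{\frac{m_j(X)}{b_j}:\ m_j(X)\le s_X(x,x')\Big\}.$$
This is a non-decreasing function of $s_X$, hence an ultrametric. It is homogeneous, and it is normalized because $\sep(X)\le q_X\le s_X$.

We check that $q$ is a functor. Let $f:X\to Y$ be a morphism, put $t=q_X(x,x')$, and choose $k$ with $s_X(x,x')=m_k(X)$. Then $m_j(X)\le tb_j$ for $j\le k$. Take any $j$ with $m_j(Y)\le s_Y(f(x),f(x'))$. If $j\le k$, then $m_j(Y)\le tb_j$ by \eqref{eq:mst}. If $j>k$, then functoriality of single linkage gives $m_j(Y)\le s_X(x,x')\le tb_k\le tb_j$. So $q_Y(f(x),f(x'))\le t$.

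Next we identify the level of $q_X$ at $t>0$. Let $k\in\{0,\dots,|X|-1\}$ be maximal such that $m_j(X)\le tb_j$ for all $j\le k$. If $k<|X|-1$, then $m_{k+1}(X)>tb_{k+1}$. Hence the blocks of this level are the components of the forest formed by the $k$ shortest edges of a minimum spanning tree, and distinct blocks are more than $tb_{k+1}$ apart. A component with $i$ edges has sorted edge lengths at most $tb_{k-i+1},\dots,tb_k$. By Lemma \ref{lem:isolate}, this level is the partition that every run reaches at height $tb_{k+1}$.

There are two consequences. First, for generic $X$ with at most $n$ points,
\begin{equation}\label{eq:q}
v_X\le b_n\,q_X.
\end{equation}
Second, the shape of $q_X$ is contained in $\Gamma_\ell(X)$ for every $X$. The levels of $q$ are stable by Theorem \ref{thm:shape}, so this shape is in fact contained in $\Gamma_\ell^\circ(X)$.

Let $\widehat w$ be the functor that Theorem \ref{thm:normal} associates with $\Gamma_\ell$, and put
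$$u=\frac{q+\varepsilon\widehat w}{1+\varepsilon}.$$
If $X$ has a unique closest pair, then $q_X$ is a non-decreasing function of $\widehat w_X$. So $u_X$ is a strictly increasing function of $\widehat w_X$, and is an ultrametric with shape $\Gamma_\ell^\circ(X)$. This covers all generic $X$. Otherwise $\widehat w_X$ is constant, and $u_X$ is an increasing function of $q_X$, so it is again an ultrametric. Functoriality, homogeneity and normalization pass to convex combinations. Finally $q/(1+\varepsilon)\le u\le s\le v$ on generic spaces, so \eqref{eq:q} gives $\dis_n(u)\le(1+\varepsilon)b_n$.
\end{proof}

\subsection{Comments on the hypotheses}
If the clusters need not be kept, single linkage already has exponentially smaller distortion than $b_n$. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers.

\begin{proposition}\label{prop:heights}
We have $\dis_n(s)\le(n+2)^2/16$ relative to average linkage, and $\dis_n(s)\le F_{n+1}-1$ relative to complete linkage.
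\end{proposition}

\begin{proof}
We have $s_X\le v_X$, and $s_X$ is the largest ultrametric below $d_X$. So it is enough to bound $v_X(x,x')$ when $d_X(x,x')=1$. Follow the blocks $A\ni x$ and $B\ni x'$ until they merge. Put $\rho=\ell(\{x\},A)$, $\rho'=\ell(\{x'\},B)$ and $D=\rho+\rho'+1$. Then $\ell(A,B)\le D$. So if $A$ absorbs a third block $C$, we have $\ell(A,C)\le D$. The case of $B$ is symmetric.

For average linkage, $\ell(\{x\},C)\le\rho+D$, so $\rho$ increases by at most $D|C|/(|A|+|C|)\le D|C|/(|A|+1)$. Hence $D/((|A|+1)(|B|+1))$ never increases. It starts at $1/4$, so $D\le(n+2)^2/16$.

For complete linkage, the new value of $\rho$ is at most $D$. So one of the numbers $\rho+1,\rho'+1$ is replaced by at most their sum. After $i$ absorptions they are at most $F_{i+1}$ and $F_{i+2}$, in some order. Since $i\le n-2$, we get $D\le F_{n+1}-1$.
\end{proof}

\begin{remark}[\textbf{Parts (2) and (3) cannot be combined}]\label{rem:excisive}
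For either linkage, $\{p_2,p_3\}$ is an $\ell$-cluster of the generic space $L(4,5,6)$. No excisive functor has this pair as a block. Such a functor would leave $\Delta_2(6)$ in one piece, and would therefore also join $p_1$ and $p_2$.
\end{remark}

The functor of Theorem \ref{thm:shape} displays its intermediate partitions only on short intervals of heights. Short intervals cannot be avoided, whatever distortion is allowed.

\begin{proposition}\label{prop:life}
Let $u$ be a homogeneous hierarchical functor whose shape contains $\Gamma_\ell^\circ$. For each $k\ge1$ there are a space with $3k$ points and a stable partition of it that every run displays at all heights in $[2,5/2)$, but that $u$ displays only on an interval $[\beta,\delta)$ with $\delta/\beta\le3^{1/(k+1)}$.
\end{proposition}

\begin{proof}
For $0\le j\le k$, let $X_j$ consist of $k$ triples $(x_i,y_i,z_i)$, with distance $10$ between points of different triples. Triple $i$ is a copy of $L(2,1)$ if $i\le j$, and of $L(2,3)$ if $i>j$. Let $P_j$ have the blocks $\{y_i,z_i\}$ for $i\le j$, the blocks $\{x_i,y_i\}$ for $i>j$, and singletons otherwise. Every run reaches $P_j$ by height $2$ and keeps it below height $5/2$. Every run still passes through $P_j$ if the distances are changed by less than $1/10$.

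Let $u$ display $P_j$ on $[\beta_j,\delta_j)$. The identity $X_j\to X_{j+1}$ is short, and the pair $x_{j+1},y_{j+1}$ is joined by $P_j$ but not by $P_{j+1}$. Hence $\delta_{j+1}\le\beta_j$. The identity $3X_k\to X_0$ is short, and the pair $y_1,z_1$ is joined by $P_k$ but not by $P_0$. Hence $\delta_0\le3\beta_k$. Multiplying gives $\prod_{j=0}^k\delta_j/\beta_j\le3$.
\end{proof}

\subsection{Other linkage functions}
For $p\in(-\infty,\infty]$, let $\ell_p(A,B)$ be the power mean of order $p$ of the distances between $A$ and $B$. Average and complete linkage are the cases $p=1$ and $p=\infty$. Single linkage, which is already a functor, is the limit $p\to-\infty$. The exponential rate of the cost does not decrease as this limit is approached.

\begin{corollary}\label{cor:power}
Fix $p\in(-\infty,\infty]$. Among the hierarchical functors that have the shape of $\ell_p$-linkage on all generic spaces, the infimum of $\dis_n$ is $2^{n-o(n)}$.
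\end{corollary}

\begin{proof}
Heights along a run are non-decreasing for $\ell_p$, and $\ell_p$ lies between the minimum and the maximum distance. So Lemma \ref{lem:isolate} and the proof of Theorem \ref{thm:main}(3) hold for $\ell_p$ with the sequence $b$ of complete linkage. This gives the upper bound $2^{n-2}$.

For the lower bound, define $b_k$ by \eqref{eq:b} with $\ell=\ell_p$. The function $h$ is still homogeneous and increasing, and $1=b_1=b_2<b_3<\cdots$. So the proof of Theorem \ref{thm:main}(1) is unchanged, and it remains to estimate $b_n$. By induction $b_n$ is non-decreasing in $p$, so we may assume $p<0$.

Put $\sigma_k=b_1+\dots+b_k$, $\sigma_0=0$ and $\tau_k=\sigma_k/b_k$. Then $b_{k+1}$ is the power mean of the numbers $\sigma_k-\sigma_j$ with $0\le j<k$. All of these are at least $b_k$, and those with $j\le k/2$ are at least $\sigma_k/2$. So if $\tau_k\ge4$, then $b_{k+1}\ge cb_k$, where $c=((1+2^p)/2)^{1/p}>1$. Since $\tau_{k+1}=1+\sigma_k/b_{k+1}$, we obtain $\tau_{k+1}\le\max\{5,1+\tau_k/c\}$. Thus $\tau_k$ is bounded by some $K>1$, and $\sigma_j/\sigma_k\le(1-1/K)^{k-j}$. It follows that
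$$\Big(\frac{b_{k+1}}{\sigma_k}\Big)^p=\frac1k\sum_{j=0}^{k-1}\Big(1-\frac{\sigma_j}{\sigma_k}\Big)^p\longrightarrow1.$$
Hence $\sigma_{k+1}/\sigma_k\to2$ and $b_n=2^{n-o(n)}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Functoriality for injective maps does not, by itself, distinguish the partitions of single linkage from those of complete linkage, average linkage or $k$-means. For a user who only cuts a dendrogram into a prescribed number of clusters, it is therefore no reason to prefer one of these methods. It becomes restrictive when it is combined with excisiveness (Remark \ref{rem:excisive}), or when heights are expected to measure the scale or the persistence of clusters (Theorem \ref{thm:main} and Proposition \ref{prop:life}).

The functors of Section \ref{sec:shapes} are meant to mark the limits of the axioms, and we do not propose them as algorithms. They are continuous under bi-Lipschitz changes of the metric, but they lack the Gromov--Hausdorff stability of single linkage. For instance, adding a near duplicate of one point sends all heights of $w$ close to zero.

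Two questions remain. We do not know whether $\varepsilon$ can be taken to be $0$ in Theorem \ref{thm:main}(3). We also do not know whether Lemma \ref{lem:tree} holds for the power means with $1<p<\infty$. If it does, the recursion \eqref{eq:b} gives the exact cost for all of them.

\end{document}
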